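# Almost-Linear-Space Fuel Oracles for Plug-In Hybrid Vehicles on Planar Road Networks with Bounded Efficiency Spread

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a planar road network can be preprocessed so that the minimum gasoline consumption of a plug-in hybrid electric vehicle (PHEV) can be looked up, like a distance, for any origin, destination, and state of charge. Consumptions are polynomially bounded integers, and the battery constraint is hard. Suppose that the vehicle may change mode anywhere on a road, and that the ratio of gasoline to electricity consumption varies by a bounded factor over the network. For every fixed $\epsilon>0$, we give a data structure of size $n^{1+o(1)}$ that returns the minimum consumption within a factor $1+\epsilon$ in polylogarithmic time, where $n$ is the number of nodes. The error is relative to the gasoline burned, however small a part of the trip that is. Under a set disjointness hypothesis, neither assumption can be dropped. Without either one, a $7/6$-approximation with $n^{o(1)}$ query time needs $n^{2-o(1)}$ space.

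**Keywords:** energy-efficient routing • plug-in hybrid electric vehicles • distance oracles • planar graphs

## 1. Introduction

A plug-in hybrid electric vehicle (PHEV) carries a battery and an engine, and the gasoline saved by a unit of charge differs from road to road. A trip plan must therefore choose both the roads and the places where the engine runs. Nejad et al. (2017) formalized this as the energy-efficient routing problem (EERP). They proved it NP-complete and gave a fully polynomial time approximation scheme (FPTAS). Their exact algorithms fill a table with the minimum gasoline consumption for every destination and state of charge (SOC), from one origin.

A navigation service faces many origins on the same map. For a conventional vehicle on a planar map, it does not need a table for each origin: a structure of almost linear size returns any exact distance in polylogarithmic time (Charalampopoulos et al. 2023). We ask the corresponding question for PHEVs. *Can the EERP tables of all origins be approximated in about the space of the map itself, with fast access to every entry?*

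The difficulty lies in trips that the battery almost covers. Their gasoline consumption is governed by a small difference between two large numbers, the electricity needed and the SOC. A small relative error in either number can be an arbitrarily large relative error in gasoline.

The answer depends on a modeling choice. Nejad et al. divide the roads into short segments and give each segment one mode. For a single query, allowing a change of mode inside a segment affects the optimum by at most one segment's gasoline. For preprocessing, it conditionally separates almost linear from almost quadratic space.

### 1.1. Our Contribution

We consider planar networks with $n$ nodes and polynomially bounded integer consumptions. The *spread* of a network is its largest gasoline-to-electricity ratio divided by its smallest.

Our main result is a data structure called Oracle-EER (Theorem 2). For fixed $\epsilon$, bounded spread, and mode changes allowed anywhere, it uses $n^{1+o(1)}$ space and returns a $(1+\epsilon)$-approximation in polylogarithmic time. The battery constraint is not relaxed. With one mode per segment, the same guarantee holds up to the gasoline of one additional segment. Any multiplicative approximation reveals whether the optimum is zero, and so yields exact electric distances by binary search on the SOC. The problem is thus at least as hard as exact planar distance queries, and our bounds have the same form as those of Charalampopoulos et al. (2023).

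We also show that both assumptions are needed, under a set disjointness hypothesis (Theorem 1). With one mode per segment, the lower bound holds even if all roads have the same ratio.

The oracle returns a consumption value and does not list the route. Its constants grow very rapidly with the spread and $1/\epsilon$, so the contribution is theoretical.

### 1.2. Related Work

The EERP is closely related to the restricted shortest path problem, for which Hassin (1992) and Lorenz and Raz (2001) gave approximation schemes. Ashvinkumar, Bernstein, and Karczmarz (2025) and Ashvinkumar (2026) obtained faster schemes, the latter in near-linear time, that may exceed the budget by a factor $1+\epsilon$. All of these search the network anew for each origin. Baum et al. (2020) use preprocessing to accelerate constrained electric vehicle queries in practice.

Houshmand and Cassandras (2018) allow a PHEV to drive a fraction of a link in each mode, as we do. Schwan and Strehler (2016) observe that a bounded exchange ratio converts errors in charge into errors in fuel. We use this observation in Lemma 3.

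For a single metric on a planar graph, Thorup (2004) and, in the undirected case, Klein (2002) built approximate oracles by placing *portals* on shortest paths. Their error is proportional to the length of the trip, which is too coarse here. Storing approximate trade-off curves between nodes and the separators of Lipton and Tarjan (1979) does respect a hard battery constraint. It takes about $n^{3/2}$ space and $\sqrt n$ time per query. We know of no earlier PHEV oracle with a hard battery constraint, ratio $1+\epsilon$, truly subquadratic space, and subpolynomial query time.

We borrow portals and cuts along shortest path trees from Thorup and Klein. The idea of moving a query through the boundaries of growing regions comes from exact oracles such as that of Charalampopoulos et al. The new step is a choice between two moves. Either an optimal route saves little charge before it meets one of six shortest paths, and the query can move up the hierarchy, or it burns a definite amount of gasoline there, and the query can start again with less left to burn. Our lower bound encodes its input in a grid, in the manner of Abboud and Dahlgaard (2016).

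### 1.3. Organization

Section 2 defines the query problem and proves the lower bound. Section 3 develops two exact subroutines. Section 4 presents Oracle-EER and proves its properties. Section 5 concludes.

## 2. Energy-Efficient Routing Queries for PHEVs

A *network* is a strongly connected directed graph $G=(V,A)$ with $n\ge3$ nodes, without loops or parallel arcs, whose underlying undirected graph is planar. Each arc $a$ has an electricity consumption $w^e_a$ and a gasoline consumption $w^g_a$. Both are positive integers bounded by $n^{O(1)}$. We write $d(s,t)$ for the distance from $s$ to $t$ under $w^e$. Space is measured in words of $O(\log n)$ bits.

A *plan* $\pi$ is a walk together with a fraction $x\in[0,1]$ for each arc traversal. The traversal burns $xw^g_a$ gasoline and draws $(1-x)w^e_a$ electricity. We denote the totals by $\mathrm{gas}(\pi)$ and $\mathrm{el}(\pi)$. In a *segment plan*, every fraction is 0 or 1.

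For $c\ge0$, let $\Gamma(s,t,c)$ be the minimum of $\mathrm{gas}(\pi)$ over plans from $s$ to $t$ with $\mathrm{el}(\pi)\le c$. Let $\Gamma^{\rm seg}(s,t,c)$ be the minimum over segment plans, which is the EERP optimum. Both minima are attained on simple paths. On a fixed path, it is optimal to spend the charge in decreasing order of $w^g_a/w^e_a$, which splits at most one arc. Hence

$$\Gamma\le\Gamma^{\rm seg}\le\Gamma+\max_a w^g_a. \tag{1}$$

**Definition 1 (Fuel Oracle).** A *$\beta$-approximate oracle* for $\Gamma$ is a data structure that, given nodes $O,D$ and an integer SOC $C\ge0$, returns a number between $\Gamma(O,D,C)$ and $\beta\,\Gamma(O,D,C)$. Oracles for $\Gamma^{\rm seg}$ are defined in the same way.

**Definition 2 (Set Disjointness).** Preprocess nonempty sets of total size $N$ so as to decide, for any two of them, whether they intersect.

Goldstein et al. (2017), strengthening a conjecture of Pătraşcu and Roditty (2014), conjecture that query time $T$ requires space $N^2/T^2$, up to logarithmic factors. We need only a weaker statement, which we call the *set disjointness hypothesis*: query time $N^{o(1)}$ cannot be achieved in space $O(N^{2-\sigma})$ for any constant $\sigma>0$.

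**Theorem 1.** *Let $0<\sigma\le1$. Suppose that there are $7/6$-approximate oracles with $O(n^{2-\sigma})$ space and $n^{o(1)}$ query time for either*

*(a) $\Gamma^{\rm seg}$ on networks with $w^g=w^e$, or*

*(b) $\Gamma$ on networks of arbitrary spread.*

*Then set disjointness can be solved with $O(N^{2-\sigma/5}\log N)$ space and $N^{o(1)}$ query time, so the set disjointness hypothesis fails.*

**Proof.** We first encode sets $S_1,\dots,S_m\subseteq\{1,\dots,U\}$ in a network with $\Theta(mU)$ nodes.

*Case (a).* We call the common value $w^g_a=w^e_a$ the length of $a$. Put $M=100(m+U)$. Take grid nodes $(p,i)$ for $0\le p\le2m$ and $1\le i\le U$, with arcs $(p-1,i)\to(p,i)$ and $(p,i)\to(p,i+1)$ of length $10M$. For every $u$ and every $i\in S_u$, subdivide two horizontal arcs, keeping their total lengths:

- The arc entering $(u,i)$ becomes a *left arc* of length $2M-u+i$ and a remainder.
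- The arc entering $(m+u,i)$ becomes a *right arc* of length $3M+u-i$ and a remainder.

For strong connectivity, give every arc a reverse arc whose length is the total length of all forward arcs.

To test $S_u$ against $S_v$, set

$$O=(u-1,1),\qquad D=(m+v,U),\qquad b=5M-u+v,\qquad C=d(O,D)-b.$$

All forward routes from $O$ to $D$ have length $d(O,D)$. A segment plan on such a route is therefore feasible exactly when its gasoline arcs have total length at least $b$. If $i\in S_u\cap S_v$, we follow row $i$ and use gasoline on the left arc of $(u,i)$ and the right arc of $(v,i)$. This gives $\Gamma^{\rm seg}\le b\le5.01M$.

Conversely, consider a feasible segment plan that burns less than $5.97M$. It has no reverse arc, because such an arc is too long for either mode. Its gasoline arcs are left or right arcs, because all other arcs have length at least $6.99M$. Three such arcs, or two right arcs, would burn at least $5.97M$. One arc, or two left arcs, would fall short of $b\ge4.99M$.

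The plan thus uses gasoline on one left arc, belonging to some $i\in S_{u'}$, and one right arc, belonging to some $i'\in S_{v'}$. The directions of the grid force $u'\ge u$, $v'\le v$, and $i\le i'$. Feasibility requires

$$(u-u')+(v'-v)+(i-i')\ge0.$$

All three terms are therefore zero, and $i\in S_u\cap S_v$. Since $\frac76\cdot5.01<5.97$, the oracle decides disjointness.

*Case (b).* Choose a polynomially bounded integer $Q$ larger than $12M$ and than every $2C$ above. Replace each arc of length $\ell$ by two lanes of two arcs each. The arcs of the first lane have $(w^e,w^g)=(\ell,Q\ell)$, and those of the second have $(Q\ell,\ell)$. Query this network with SOC $2C$. Its optimum $\Gamma$ is at most twice the value $\Gamma^{\rm seg}$ of case (a).

Consider a feasible plan that burns at most $12M$. On first lanes, its engine replaces less than one unit of electricity. By integrality, these lanes can be driven entirely on the battery. On second lanes, its battery saves less than one unit of gasoline. The plan therefore burns at least $2\Gamma^{\rm seg}-1$. So $\Gamma\le10.02M$ for intersecting sets and $\Gamma\ge11.94M-1$ for disjoint sets. The oracle again distinguishes the two.

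*General instances.* Put $\delta=\sigma/5$. At most $N^{1-\delta}$ sets have more than $N^\delta$ elements. We tabulate all answers involving them in $O(N^{2-\delta})$ space. Two disjoint smaller sets remain disjoint with probability at least $1/2$ under a random map into $U=\lceil2N^{2\delta}\rceil$ values. Hence there are $O(\log N)$ maps such that every disjoint pair remains disjoint under at least one. Intersecting pairs intersect under all of them. We build one network for each map. It has $O(N^{1+2\delta})$ nodes, and $(1+2\delta)(2-\sigma)\le2-\delta$. □

### 2.1. Illustrative Example

Suppose that two roads lead from $O$ to $D$. The first needs 1,000 units of electricity or 3,000 of gasoline. The second needs 1,001 of either. With $C=1{,}000$, the first road needs no gasoline. With $C=999$, it needs 3 units, while the second road needs 2, so $\Gamma=2$. A method that overdraws the battery by ten units, about 1%, reports 0. A method that holds back ten units reports 12. An oracle must therefore resolve electricity at the scale of the *deficit* $d(O,D)-C$, which here is one unit.

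## 3. Exact Subroutines

Both subroutines use only the electric weights. They rest on the following result.

**Theorem A (Charalampopoulos et al. 2023).** *A directed planar graph with $n$ nodes and nonnegative arc lengths can be preprocessed in polynomial time into a structure of size $n^{1+o(1)}$ that returns exact distances in $\log^{2+o(1)}n$ time.*

### 3.1. Access to Shortest Paths

We first extract nodes of shortest paths from a distance oracle, using the sampling idea of Seidel's (1995) witness computation.

**Lemma 1.** *In expected polynomial time we can choose a shortest path $P(s,t)$ for every ordered pair, so that subpaths of chosen paths are chosen. We can also build a structure of size $n^{1+o(1)}$ that returns $d(s,t)$, the number of arcs of $P(s,t)$, and its $j$th node for any $j$, in polylogarithmic time.*

**Proof.** Let $w_a=n^6w^e_a+\xi_a$, where the $\xi_a$ are independent and uniform in $\{1,\dots,n^5\}$. Shortest paths for $w$ are shortest for $w^e$. By the isolation lemma (Mulmuley, Vazirani, and Vazirani 1987), a given pair has two shortest paths with probability at most $|A|/n^5$. Since $|A|\le6n$, all are unique with constant probability. We repeat until this holds and call these paths $P(s,t)$.

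Number the nodes $1,\dots,n$. For $S\subseteq V$, apply Theorem A to the lengths $n^5w_a$, increased by $n^2+v$ on each arc whose head $v$ lies in $S$. The shortest paths do not change. The returned distance reveals $d(s,t)$ and the number of nodes of $S$ on $P(s,t)$ other than $s$. If this number is one, it also reveals the node. Taking $S=V$ gives the number of arcs.

For each $q=1,\dots,\lceil\log_2n\rceil$, do this for $O(\log n)$ random sets that contain each node independently with probability $2^{-q}$. Consider a chosen path with $h\ge2$ arcs, where $2^{q-1}<h\le2^q$. At least $h/3$ of its positions lie in $[h/4,3h/4]$. Each is the only sampled position among $1,\dots,h$ with probability at least

$$2^{-q}(1-2^{-q})^{h-1}\ge 1/(8h).$$

A set therefore isolates such a node with probability at least $1/24$. With constant probability, every pair is served by some set. We verify this and repeat if necessary.

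A query can now find an isolated node, compute its position from arc counts, and select one in the middle half of the path. Recursing on the appropriate side reaches the $j$th node in $O(\log n)$ rounds. In total we use $O(\log^2n)$ distance oracles. □

### 3.2. Fences

A separator may contain many nodes. The next lemma replaces it, for a given origin and destination, by six shortest paths.

**Definition 3 (Fence).** Let $s\in V$ and $\emptyset\ne X\subseteq V\setminus\{s\}$. If $P(s,z)$ meets $X$, its suffix starting at its first node in $X$ is a *fence* for $(s,X)$. That first node is the *gate* of the fence.

If $y$ equals or precedes $y'$ on a fence, then

$$d(s,y')=d(s,y)+d(y,y'). \tag{2}$$

**Lemma 2.** *For every $(s,X)$ we can compute, in polynomial time, $O(|X|)$ fences and an index of size $O(|X|)$ with the following property. Let $t$ be a node such that every walk from $s$ to $t$ meets $X$. Using Lemma 1, the index finds in polylogarithmic time at most six of the fences such that every walk from $s$ to $t$ meets one of them.*

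**Proof.** *Construction.* Fix a plane triangulation $H$ of the underlying undirected graph, shared by all $(s,X)$. The paths $P(s,\cdot)$ form a spanning tree $T$. The edges of $H$ outside $T$ form a spanning tree $T^*$ of the dual, of maximum degree three.

Mark one face incident to each node of $X$, and take the smallest subtree of $T^*$ containing the marked faces. Call a face *special* if it is marked or has degree three in this subtree. There are at most $2|X|$ special faces. Delete all edges of $T^*$ incident to special faces. We call these *cut edges* and the resulting components *zones*.

A special face is a zone with at most three cut edges. Any other zone has at most two. Otherwise, the paths joining three adjacent special faces would branch inside it, at a special face.

The *rim* of a zone is the union of the paths $P(s,z)$ over the at most six endpoints $z$ of its cut edges. Its fences are those defined by the rim paths that meet $X$. We store each fence by its gate and its last node.

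*Separation.* Let $Z$ be a zone. A node incident both to a face in $Z$ and to a face outside $Z$ lies on the rim. Indeed, some cut edge of $Z$ separates the two faces in $T^*$. The cycle that this edge forms with $T$ separates them in the plane, so it contains the node.

In particular, every node of $X$ incident to a face of $Z$ lies on the rim. Either its marked face is outside $Z$, or $Z$ is that single face and the node has another incident face.

Now let $Z$ contain a face incident to $t$, and take any walk from $s$ to $t$. Let $W$ be its suffix from its last visit to $X$, and let $y$ be the first node of $W$ incident to a face of $Z$. If $y$ starts $W$, then $y\in X$. Otherwise, the faces bordering the edge by which $W$ enters $y$ are outside $Z$. In both cases, $y$ lies on a rim path.

The path $P(s,y)$ followed by the rest of $W$ is a walk from $s$ to $t$, so it meets $X$. Since $W$ does not visit $X$ after $y$, the path $P(s,y)$ meets $X$. Hence $y$ lies on a fence of $Z$.

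*Finding the zone.* Follow the contour of $T$, that is, a closed curve that starts at $s$ and runs closely around the tree. It crosses each nontree edge once near each endpoint and crosses no tree edge. It thus changes zone only at its $O(|X|)$ crossings of cut edges. The index lists these crossings in order, with the zones between them. When the contour first arrives at $t$, it is in a face incident to $t$. We locate this moment in the list by binary search.

To compare it with the crossing of an edge $f$ near its endpoint $v$, find the last common node $z$ of $P(s,t)$ and $P(s,v)$, by binary search with Lemma 1. If $z=t$, the arrival comes first. Otherwise, we compare two edges at $z$. One is the next edge of $P(s,t)$. The other is the next edge of $P(s,v)$, or $f$ if $z=v$. The contour reaches them in their rotational order around $z$, counted from the parent edge of $z$, or from the start of the contour if $z=s$. Lemma 1 supplies these edges, and their ranks are stored with $H$. □

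## 4. An Approximate Fuel Oracle: Oracle-EER

Let the spread be at most an integer $\kappa$. We rescale the unit of gasoline so that $w^e_a\le w^g_a\le\kappa w^e_a$ for every arc. The gasoline weights are then rational. We extend $\Gamma$ to all real $c$ by

$$\Gamma(s,t,c)=\min_\pi\big\{\mathrm{gas}(\pi)+\kappa\,(\mathrm{el}(\pi)-c)^+\big\}, \tag{3}$$

where $\pi$ ranges over all plans from $s$ to $t$. For $c\ge0$ this agrees with the original definition, because excess electricity can be replaced by gasoline at a rate of at most $\kappa$. This step uses both of the assumptions that Theorem 1 shows to be needed. For $c<0$, (3) gives $\Gamma(s,t,c)=\Gamma(s,t,0)-\kappa c$.

**Lemma 3.** *The function $\Gamma$ has the following properties.*

*(i) If $b=d(s,t)-c$, then $b^+\le\Gamma(s,t,c)\le\kappa b^+$.*

*(ii) It is nonincreasing and $\kappa$-Lipschitz in $c$.*

*(iii) $\Gamma(s,t,c_1+c_2)\le\Gamma(s,y,c_1)+\Gamma(y,t,c_2)$.*

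*(iv) For each $(s,t,c)$ there is a walk from $s$ to $t$ such that every node $y$ on it gives equality in (iii) for some split $c=c_1+c_2$ with $c_1\le d(s,y)$.*

**Proof.** Every plan has $\mathrm{gas}(\pi)+\mathrm{el}(\pi)\ge d(s,t)$, which gives the lower bound in (i). Driving $P(s,t)$ electrically gives the upper bound. Property (ii) holds for each plan in (3), and hence for the minimum. Concatenating plans gives (iii).

For (iv), cut an optimal plan at $y$, and let $c_1$ be the electricity drawn by its prefix. The two parts show that the right side of (iii) is at most the left. If $c_1>d(s,y)$, lower $c_1$ to $d(s,y)$ and raise $c_2$ accordingly. The first term remains zero and the second does not increase. □

### 4.1. Preprocessing

**Regions.** Frederickson (1987) showed that, for $1\le r\le N$, the edges of an $N$-node planar graph can be covered in polynomial time by $O(N/r)$ subgraphs, called *regions*, each with $O(r)$ nodes and $O(\sqrt r)$ boundary nodes. A node is a *boundary* node if it lies in more than one region, and an *interior* node otherwise.

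Fix an integer $L\ge1$, and put $r_i=n^{i/L}$ and $V_0=V$. For $i=1,\dots,L-1$, build level $i$ as follows. Attach $\lceil n/|V_{i-1}|\rceil$ temporary leaves to each node of $V_{i-1}$, if there are any. The resulting graph has at most $3n$ nodes. Divide it with $r=r_i$ and remove the leaves. Let $V_i$ be the set of boundary nodes. Level $L$ consists of the single region $G$, with $V_L=\emptyset$.

We have $|V_i|=O(n/\sqrt{r_i})$. An interior node has all its leaves in its own region. A region of level $i$ therefore contains

$$O\big(r_i|V_{i-1}|/n+\sqrt{r_i}\big)=O\big(r_i/\sqrt{r_{i-1}}\big)$$

nodes of $V_{i-1}\cup V_i$. Call an ordered pair *local* if, for some $i$, both of its nodes belong to $V_{i-1}\cup V_i$ and lie in a common region of level $i$. The number of local pairs is

$$\sum_{i=1}^L O\Big(\frac n{r_i}\cdot\frac{r_i^2}{r_{i-1}}\Big)=O(Ln^{1+1/L}). \tag{4}$$

For each $i<L$ and $s\in V_{i-1}\setminus V_i$, apply Lemma 2 to $s$ and the boundary of its region, if that boundary is nonempty. This creates $\sum_iO(|V_{i-1}|\sqrt{r_i})$ fences, which is also within (4).

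**Tables and portals.** Let $0<\epsilon\le1/2$, and let $\alpha$ be the largest power of two that is at most $\epsilon/(16\kappa)$. For each scale $B=1,2,4,\dots$ up to $\max_{s,t}d(s,t)$, put

$$\eta=\alpha^{2L+1}B,\qquad \Lambda=\{0,\eta,2\eta,\dots,4\kappa B\}.$$

Write $\lceil z\rceil_\eta$ for $z$ rounded up to a multiple of $\eta$. For each scale we store the following.

- For each local pair $(s,t)$ and each $b'\in\Lambda$, we store $\mathrm{Tab}(s,t,b')=\lceil\Gamma(s,t,d(s,t)-b')\rceil_\eta$.
- For each fence of a node $s$ and each $(b',\gamma)\in\Lambda^2$, we store its *$(b',\gamma)$-portal*, if one exists. This is the first node $y$ on the fence with $\Gamma(s,y,d(s,y)-b')\le\gamma$.

We also build fences and portals for the reversed network. Reversal exchanges the first two arguments of $\Gamma$ and $d$, and leaves the regions unchanged.

### 4.2. Query Algorithm

Given $(O,D,C)$, the oracle returns 0 if $C\ge d(O,D)$. Otherwise, it selects the scale with $B\le d(O,D)-C<2B$ and keeps that scale throughout. It returns Eval$(O,D,C,1,k_0)$, where $k_0=8L\kappa\alpha^{-2L}$.

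**Algorithm 1** (Eval$(s,t,c,i,k)$, where $s,t\in V_{i-1}\cup V_i$)

1. Set $b\leftarrow d(s,t)-c$. If $b\le0$, return 0.
2. If $k=0$ or $b>3\kappa B$, return $\infty$.
3. If $(s,t)$ is local, return $\mathrm{Tab}(s,t,\lceil b\rceil_\eta)$.
4. While both $s$ and $t$ are in $V_i$, set $i\leftarrow i+1$.
5. If $s\in V_i$, exchange $s$ and $t$ and pass to the reversed network.
6. Use the level-$i$ index of $s$ to find the at most six fences for $t$.
7. Return the minimum of the following values over these fences:
   - *Relay:* Eval$(x,t,c-d(s,x),i,k-1)$, where $x$ is the gate.
   - *Restart:* $\gamma+{}$Eval$(y,t,c-d(s,y)+b',1,k-1)$, for each stored $(b',\gamma)$-portal $y$.

Line 6 is well defined. Line 4 preserves $s,t\in V_{i-1}\cup V_i$ and stops because $V_L=\emptyset$. The pair is not local, so its nodes share no region of level $i$, and in particular $i<L$. After line 5, the node $s\in V_{i-1}\setminus V_i$ is interior to a region that does not contain $t$. Every walk from $s$ to $t$ meets the boundary of that region, so Lemma 2 applies. The recursive calls satisfy the input condition because gates lie in $V_i$ and $V_0=V$.

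A relay moves one endpoint into $V_i$. Hence at most two consecutive relays occur at any level, and at most $2L-2$ occur between restarts.

### 4.3. Properties of Oracle-EER

**Theorem 2.** *Let $\kappa,L\ge1$ be integers and $0<\epsilon\le1/2$. There is a number $K=(\kappa/\epsilon)^{O(L)}$ such that, on every network of spread at most $\kappa$, Oracle-EER is a $(1+\epsilon)$-approximate oracle for $\Gamma$ with*

$$\text{space } n^{1+o(1)}+O(Kn^{1+1/L}\log n)\quad\text{and}\quad\text{query time } 2^K\log^{O(1)}n.$$

*It is built in expected time polynomial in $n$ and $K$, and its guarantee holds for every query. In particular, for fixed $\kappa$ and $\epsilon$, space $n^{1+o(1)}$ and query time $\log^{O(1)}n$ can be achieved simultaneously.*

**Proof.** We show that the answer is never too small, then that it is not too large, and finally bound the resources.

*The answer is at least the optimum.* We show by induction on $k$ that every call returns at least $\Gamma(s,t,c)$. For lines 1–3 this follows from Lemma 3(i) and (ii). For line 7 it follows from Lemma 3(iii), since $\Gamma(s,x,d(s,x))=0$ for a gate and $\Gamma(s,y,d(s,y)-b')\le\gamma$ for a portal.

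*The answer is at most $1+\epsilon$ times the optimum.* Put $\Gamma_0=\Gamma(O,D,C)$, so that $B\le\Gamma_0<2\kappa B$. Define thresholds

$$\theta_j=\alpha^{2L-j}B\qquad(-1\le j\le2L),$$

and note that $\theta_{-1}=\eta$. We follow one branch of the recursion.

The *value* of a call is $\Gamma(s,t,c)$. The *loss* of a step is the amount it adds (0 or $\gamma$), plus the value of the next call, minus the value of the current call. The loss of the last call is its output minus its value. The answer is at most $\Gamma_0$ plus the sum of the losses. As we construct the branch, we verify inductively that all its values are below $3\kappa B$ and that line 2 never stops it.

Consider a call on the branch that reaches line 6, after $j$ relays since the last restart or since the beginning. By Lemma 2, the walk of Lemma 3(iv) meets one of the selected fences at a node $y^*$. Thus

$$\Gamma(s,t,c)=\Gamma(s,y^*,c_1)+\Gamma(y^*,t,c_2),\qquad c=c_1+c_2. \tag{5}$$

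Let $b_1=d(s,y^*)-c_1$. By Lemma 3, $0\le b_1\le\Gamma(s,y^*,c_1)<3\kappa B$.

*Case 1: $b_1\le\theta_j$.* We relay to the gate $x$ of this fence. By (2), the new charge is

$$c-d(s,x)=\big(d(x,y^*)-b_1\big)+c_2.$$

By Lemma 3(i) and (iii), the new value is at most $\kappa b_1+\Gamma(y^*,t,c_2)$. By (5), the loss, which here equals the change in value, is at most $\kappa\theta_j$.

*Case 2: $b_1>\theta_j$.* Put

$$b'=\lceil b_1\rceil_\eta,\qquad \gamma=\big\lceil\Gamma\big(s,y^*,d(s,y^*)-b'\big)\big\rceil_\eta.$$

Lemma 3(ii) gives $\gamma\le\Gamma(s,y^*,c_1)+2\kappa\eta$, so $b',\gamma\in\Lambda$. The node $y^*$ satisfies the condition defining the $(b',\gamma)$-portal. That portal $y$ therefore exists and equals or precedes $y^*$. We restart at $y$. By (2), the new charge is

$$c-d(s,y)+b'=d(y,y^*)+(b'-b_1)+c_2\ge d(y,y^*)+c_2.$$

The new value is thus at most $\Gamma(y^*,t,c_2)$. By (5), the loss is at most $2\kappa\eta$, and the value falls by at least $\Gamma(s,y^*,c_1)\ge b_1>\theta_j$.

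A call that ends in line 1 has no loss. A call that ends in line 3 has loss at most $2\kappa\eta$.

Divide the branch into *phases*, each consisting of some number $j\le2L-2$ of relays followed by a restart or by the last call. The total loss of such a phase is at most

$$\kappa\sum_{h=0}^{j-1}\theta_h+2\kappa\eta\ \le\ 2\kappa\sum_{h=-1}^{j-1}\theta_h\ \le\ 4\kappa\alpha\theta_j\ \le\ \frac\epsilon4\theta_j. \tag{6}$$

The same expression bounds the increase in value during its relays. A phase that ends with a restart therefore lowers the value by at least $\frac34\theta_j$. So every phase begins with value at most $\Gamma_0$, and all values are at most $\Gamma_0+B/4<3\kappa B$, as claimed. By Lemma 3(i), the test $b>3\kappa B$ never stops the branch.

Values are nonnegative. Hence the thresholds $\theta_j$ of the phases that end with restarts sum to at most $\frac43\Gamma_0$. Each is at least $\theta_0=\alpha^{2L}B$, so there are fewer than $3\kappa\alpha^{-2L}$ such phases. Every phase has fewer than $2L$ calls. The branch thus has at most $k_0$ calls, and the test $k=0$ never stops it. Summing (6), the total loss is at most

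$$\frac\epsilon4\cdot\frac43\Gamma_0+\frac\epsilon4B\le\epsilon\Gamma_0.$$

*Resources.* Both $|\Lambda|$ and $k_0$ are $(\kappa/\epsilon)^{O(L)}$. There are $O(\log n)$ scales, and each local pair or fence has at most $|\Lambda|^2$ entries per scale. Together with (4) and Lemma 1, this gives the space bound.

The recursion has depth at most $k_0$ and branching at most $6(1+|\Lambda|^2)$. Each distance query, dictionary search, and use of Lemma 2 takes polylogarithmic time. This gives the query bound for a suitable $K$, which also absorbs the extra precision needed for multiples of $\eta$.

Preprocessing needs $\Gamma$ only at charges that are multiples of $\alpha^{2L+1}$. Negative charges reduce to charge zero by (3). For the others, spending the charge in decreasing order of ratio uses a multiple of $\alpha^{2L+1}$ on every arc. The values can therefore be computed by shortest paths over (node, charge) states, in time polynomial in $n$ and $K$. Randomness occurs only in Lemma 1, where the outcome is verified.

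Finally, fix $\kappa$ and $\epsilon$, and for large $n$ take the largest $L$ with $K\le\log_2\log_2n$. Then $L\to\infty$ and $2^K\le\log_2n$, which proves the last statement. □

**Corollary 1.** *For fixed $\kappa$ and $\epsilon$, every network of spread at most $\kappa$ has a structure of size $n^{1+o(1)}$ that returns, in polylogarithmic time, a number between $\Gamma^{\rm seg}(O,D,C)$ and $(1+\epsilon)\Gamma^{\rm seg}(O,D,C)+\max_aw^g_a$. Under the set disjointness hypothesis, the additive term cannot be removed when $\epsilon\le1/6$.*

**Proof.** Add $\max_aw^g_a$ to the answer of Oracle-EER and apply (1). The second statement follows from Theorem 1(a). □

## 5. Conclusion

On planar networks with bounded spread and polynomially bounded consumptions, a PHEV that may change mode anywhere has a $(1+\epsilon)$-approximate fuel oracle of almost linear size and polylogarithmic query time, for every fixed $\epsilon$. Restricting the vehicle to one mode per segment costs at most one segment's gasoline in accuracy. Removing that small error requires almost quadratic space or polynomial query time, unless the set disjointness hypothesis fails.

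Two questions remain. The first is whether the query time can be made polynomial in $\kappa/\epsilon$. The second is whether a near-optimal route can be reported within the same space, in time nearly proportional to its number of arcs.
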